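\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Z}{\mathbb{Z}}

\title{Workload-independent slowdown of neighbour synchronisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for the best series-parallel form of a one-dimensional stencil
computation when the durations of its activities are unknown. For a
neighbour synchronisation network of depth $d$, width $w$ and fixed degree
at least three, a barrier after every time step has worst-case slowdown
$\Theta(m)$, where $m=\min\{d,w\}$. We show that the optimum is
$m\,2^{-\Theta(\sqrt{\log m})}$. Barriers can therefore be beaten by an
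unbounded factor, but not by any power of $m$. The upper bound uses nested
wavefronts whose tile shapes oscillate, and the lower bound also holds for
randomised extensions. For odd degree we identify two settings in which
barriers are best. They are optimal up to a constant factor among extensions
with bounded slowdown on uniform workloads. They are also asymptotically
optimal, including the constant, when durations vary by at most a fixed
ratio.
\end{abstract}

\section{Introduction}

Parallel loops and fork-join constructs can only express precedence
constraints that are series-parallel (SP). A computation with any other
structure acquires extra constraints when it is written with these
constructs. The programmer usually chooses the extra constraints without
knowing how long each activity will take, and a poor choice forces slow
activities to wait for each other needlessly.

Van Gemund conjectured that the resulting slowdown can be kept within a
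factor of two \cite{vG97}. Salamon and Galpin refuted this for arbitrary
workloads \cite{SG09}. Their counterexample is a neighbour synchronisation
(NS) network, the task graph of a one-dimensional stencil, and they observed
that larger NS networks force unbounded slowdown (see also \cite{SG10}).
They also analysed the level-constrained (LC) extension, which puts a barrier
after each time step. Its slowdown is at most the ratio $\rho$ of the longest
duration to the shortest.

Other work has mostly concerned random or equal durations. The cost of SP
form has been studied experimentally \cite{GE03}, and local synchronisation
has been compared with barriers for random task times \cite{LS10}. For equal
durations, recursive fork-join programs are known to lengthen the critical
path \cite{Tang15}. We know of no work that determines how the least possible
worst-case slowdown of an NS network grows, or whether barriers come within a
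constant factor of it.

This paper answers these questions. For an NS network of depth $d$, width $w$
and fixed degree $\Delta\ge3$, with $m=\min\{d,w\}$, the least worst-case
slowdown of an SP extension is
\[
  m\,2^{-\Theta(\sqrt{\log m})},
\]
whereas the LC extension gives $\Theta(m)$. For odd $\Delta$ we also show
what limits this gain. An SP extension that is $D$ times slower than the
network on uniform workloads has worst-case slowdown $\Omega(m/D)$. Moreover,
if $\rho$ is fixed and $m\to\infty$, the best slowdown that any SP extension
can guarantee tends to $\rho$, the bound already attained by barriers.

We begin with an example and with definitions, and then reduce the problem to
a question about square grids. The lower bound, the upper bound and the two
results on barriers follow in that order. We end with a conjecture and some
open problems.

\section{Motivating example}\label{eg}

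Consider heat flow in a rod, where each new temperature is computed from
nearby temperatures at the previous step. Drawn along the two directions in
which information spreads, the computation looks like a grid. Let $\Gamma_n$
be the network on $\{0,\dots,n-1\}^2$ in which $(x,y)$ precedes every other
point $(x',y')$ with $x\le x'$ and $y\le y'$.

Let $n$ be a power of two. There are two familiar SP programs for $\Gamma_n$.
One runs the levels $x+y=0,1,2,\dots$ in turn, with barriers between them.
The other recursively runs the lower left quadrant, then the upper left and
lower right quadrants in parallel, and then the upper right quadrant.

Now suppose that the $n/2$ activities $(2i,\,n/2-1-i)$ are slow and all
others take negligible time. The slow activities are independent, so they
could all run at once. The first program runs them one after another, since
their levels differ. So does the second: any two of them differ in a higher
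bit of $x$ than of $y$, so the recursion first separates them into quadrants
that lie side by side. Both programs have worst-case slowdown at least $n/2$.

The following heuristic suggests how to do better. Slow activities on a line
of slope $-2^{-k}$ number about $n2^{-k}$. Running tiles of aspect ratio
$2^k$ in a wavefront lets a constant fraction of them overlap, but does
little against lines of very different slope. There is room for about
$\log n$ nested tilings. Sharing them among the slopes with $|k|\le J$ should
leave slowdown about $n\max\{2^{-J},2^{-c(\log n)/J}\}$, which is least when
$J$ has order $\sqrt{\log n}$. We will prove that such a nest works against
all workloads, and that no SP extension does essentially better.

\section{Background}

We use the model of \cite{SG09}, with enough processors for every ready
activity. Logarithms are to base two.

\begin{definition}
A \emph{network} $G$ is a finite partially ordered set of activities. A
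\emph{workload} $t$ gives each activity a positive duration. The
\emph{makespan} $T(G,t)$ is the greatest total duration of a chain. An
\emph{extension} of $G$ is a partial order on the same activities that
contains the order of $G$.
\end{definition}

The \emph{level} of an activity is the size of a longest chain ending at it,
and $\depth(G)$ is the greatest level. The \emph{LC extension} puts $u$
before $v$ whenever $u$ has the smaller level. A network is \emph{SP} if it
can be built from single activities by series composition, which puts all of
one network before all of another, and parallel composition, which is
disjoint union. The restriction of an SP network to a nonempty subset is SP.

\begin{definition}
For an extension $H$ of $G$, the \emph{worst-case slowdown} is
\[
  \sigma(G,H)=\sup_t\, T(H,t)/T(G,t).
\]
The \emph{workload-independent slowdown} $\sigma(G)$ is the minimum of
$\sigma(G,H)$ over SP extensions $H$.
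\end{definition}

When all durations are equal, the slowdown is $\depth(H)/\depth(G)$.

\begin{definition}
The \emph{NS network} $ns(d,w,\Delta)$ has activities $a_{i,j}$ for
$1\le i\le d$ and $1\le j\le w$. Its order is generated by putting $a_{i,j}$
before $a_{i+1,l}$ whenever
$-\lfloor(\Delta-1)/2\rfloor\le l-j\le\lceil(\Delta-1)/2\rceil$.
\end{definition}

\section{Structure of SP extensions}

Call a set \emph{serialised} if it is an antichain of $G$ and a chain of $H$.
Salamon and Galpin obtain their counterexample from a serialised set of size
three. Such sets account for all worst-case slowdown.

\begin{proposition}\label{serial}
$\sigma(G,H)$ is the greatest size of a serialised set.
\end{proposition}

\begin{proof}
Give duration $1$ to the members of a serialised set and let all other
durations tend to zero. The slowdown tends to the size of the set.
Conversely, suppose that serialised sets have size at most $s$. By Dilworth's
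theorem \cite{Di50}, every chain of $H$ is a union of at most $s$ chains of
$G$. Its duration is therefore at most $sT(G,t)$.
\end{proof}

In particular, $\sigma$ cannot increase on passing to an induced subnetwork.
From now on, $u\parallel v$ means that $u$ and $v$ are distinct and
incomparable \emph{in the extension $H$}. Our lower bounds rest on the
following form of \cite[Lemma~1]{SG09}.

\begin{lemma}\label{path}
Let $H$ be SP and $u\parallel v$. If $u=z_0,z_1,\dots,z_k=v$ and consecutive
terms are equal or comparable in $H$, then some $z_i$ precedes both $u$ and
$v$ or follows both.
\end{lemma}

\begin{proof}
The restriction of $H$ to these activities is connected, so it is a series
composition of two networks. One of them contains both $u$ and $v$. Any
member of the other will do.
\end{proof}

We next relate NS networks to grids.

\begin{proposition}\label{grid}
Let $\Delta\ge3$, $G=ns(d,w,\Delta)$ and $m=\min\{d,w\}$.
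\begin{enumerate}
\item If $n\le\lceil m/\Delta\rceil$, then $G$ contains an induced copy of
$\Gamma_n$. If also $\Delta$ is odd, it contains $\lfloor d/(2n-1)\rfloor$
induced copies, each wholly preceding the next.
\item $\sigma(G)\le3\sigma(\Gamma_{\Delta m})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha=\lfloor(\Delta-1)/2\rfloor\ge1$ and
$\beta=\lceil(\Delta-1)/2\rceil$. Then $a_{i,j}$ precedes or equals $a_{k,l}$
exactly when $-\alpha(k-i)\le l-j\le\beta(k-i)$. Hence
$a_{i,j}\mapsto(\beta i-j,\ \alpha i+j)$ embeds $G$ in $\Z^2$ with the
coordinatewise order.

For the first part let $j_0=\alpha(n-1)+1$. The activities
$a_{i_0+x+y,\;j_0+\beta y-\alpha x}$ with $0\le x,y<n$ are mapped to a
translate of $(\Delta-1)\Gamma_n$. They use $2n-1\le m$ time steps and lie in
the first $(\Delta-1)(n-1)+1\le m$ positions. If $\Delta$ is odd, the least
and greatest members of this copy are both in position $j_0$. Copies in
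successive blocks of $2n-1$ time steps then follow one another.

For the second part, cut $\Z^2$ into squares of side $N=\Delta m$, and give
the square containing $(x,y)$ the rank $\lfloor x/N\rfloor+\lfloor
y/N\rfloor$. Use an optimal SP extension of $\Gamma_N$ in each square,
compose squares of equal rank in parallel and the ranks in series, and
restrict to $G$. A serialised set meets at most one square of each rank. If
$m=d$, then $0\le x+y<N$ throughout $G$, so at most two ranks occur. Suppose
that $m=w$. Activities $a_{i,j},a_{k,l}$ that are incomparable in $G$ satisfy
$|k-i|<|l-j|<w$, so their images differ by less than $N$ in each coordinate.
An antichain therefore meets at most three ranks.
\end{proof}

The LC extension of $G$ has worst-case slowdown at most $m$, since its chains
have size at most $d$ and antichains of $G$ have size at most $w$. The first
part of Proposition~\ref{grid} and the example in Section~\ref{eg} show that
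this slowdown is $\Theta(m)$ for fixed $\Delta$. Our main result is that the
optimum is smaller.

\begin{theorem}\label{main}
Fix $\Delta\ge3$. As $m=\min\{d,w\}\to\infty$,
\[
  m\,2^{-(15+o(1))\sqrt{\log m}}\ \le\ \sigma(ns(d,w,\Delta))\ \le\
  m\,2^{-(1/12-o(1))\sqrt{\log m}}.
\]
The lower bound also holds for the worst expected slowdown of a random SP
extension, when the workload may depend on the distribution but not on the
outcome.
\end{theorem}

The next two sections prove the corresponding bounds for $\Gamma_n$.

\section{Bounding slowdown from below}

Throughout this section $n\ge2$ and $\ell=\lceil\log n\rceil$.

\begin{theorem}\label{lower}
There is a random antichain $L$ of $\Gamma_n$ such that, for every SP
extension $H$, the expected size of a longest chain of $H$ inside $L$ is at
least $n\,2^{-15\sqrt\ell}$.
\end{theorem}

Fix an SP extension $H$. We first show that a typical activity is parallel to
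others at only $O(\ell)$ of the roughly $\ell^2$ combinations of horizontal
and vertical scale. If $u\parallel v$, then one of the two is strictly to the
left of the other and strictly above it. We may therefore define
\[
  e(u)=\sum_{v\,:\,v\parallel u}\frac1{|x_u-x_v|\,|y_u-y_v|}.
\]

\begin{lemma}\label{energy}
The mean of $e(u)$ over $\Gamma_n$ is at most $4\ell$.
\end{lemma}

\begin{proof}
Fix columns $x<x'$ and consider the bipartite graph that $\parallel$ defines
between them. Suppose that $u,u'$ are in the first column and $v,v'$ in the
second, with $u\parallel v$, $u'\parallel v$ and $u'\parallel v'$. Then
$u\parallel v'$, as otherwise the sequence $u',u,v',v$ would contradict
Lemma~\ref{path}. So every component of the graph is complete bipartite.

Take a component with nonempty sides $I$ and $I'$, in columns $x$ and $x'$.
All of $I$ is higher than all of $I'$. The $i$th lowest point of $I$ and the
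$j$th highest point of $I'$ thus differ in height by at least $i+j-1$. Each
value $s=i+j-1$ occurs at most $s$ times, so
\[
  \sum_{u\in I,\ v\in I'}\frac1{y_u-y_v}\le|I|+|I'|.
\]
The total over all components is at most $2n$. Counting each pair from both
ends gives
\[
  \sum_u e(u)\le2\sum_{x<x'}\frac{2n}{x'-x}
  \le4n^2\sum_{s=1}^{n-1}\frac1s\le4n^2\ell.\qedhere
\]
\end{proof}

For $u=(x,y)$, a sign $s=\pm1$ and $0\le i,j<\ell$, define the \emph{box}
\[
  B^s_{i,j}(u)=\{(x+sa,\ y-sb)\in\Z^2:\ 2^i\le a<2^{i+1},\ 2^j\le b<2^{j+1}\}.
\]
The box is \emph{marked} if it contains an activity $v$ with $v\parallel u$.
Let $M(u)$ be the number of marked boxes of $u$.

\begin{lemma}\label{marked}
The mean of $M(u)$ over $\Gamma_n$ is at most $24\ell$.
\end{lemma}

\begin{proof}
Group the boxes of $u$ by $s$ and $i+j$. There are fewer than $4\ell$ groups.
Of any two boxes in a group, one wholly precedes the other in the
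coordinatewise order. Consider a marked box that is neither the first nor the
last marked box of its group. Each of its points $z$ satisfies $v<z<v'$ for
some $v\parallel u$ and $v'\parallel u$. Hence $z\in\Gamma_n$, and
$z\parallel u$ by transitivity. Such a box contributes at least $1/4$ to
$e(u)$. It follows that $M(u)\le8\ell+4e(u)$, and Lemma~\ref{energy} applies.
\end{proof}

For an integer $k\ge0$, a \emph{line of type $k$} is a set
$\{(x,y)\in\Gamma_n:x+2^ky=c\}$. It is an antichain with at most one point in
each row. Let $M_k(u)$ count the marked boxes of $u$ with $i-j=k$.

\begin{lemma}\label{thin}
A line $L$ of type $k$ contains a chain of $H$ of size at least
$\sum_{u\in L}4^{-M_k(u)}$.
\end{lemma}

\begin{proof}
For every dyadic interval in $\{0,\dots,2^\ell-1\}$ of length at least two,
choose one of its halves, independently and uniformly. For distinct
$u,v\in L$, let $I(u,v)$ be the smallest dyadic interval containing $y_u$ and
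$y_v$. Keep $u$ if $y_u$ is in the chosen half of $I(u,v)$ for every $v\in L$
with $v\parallel u$. Since $y_u$ and $y_v$ lie in different halves of
$I(u,v)$, the kept activities form a chain of $H$.

Each $v\in L$ with $v\parallel u$ lies in a marked box $B^s_{j+k,j}(u)$. The
rows of this box meet at most two dyadic intervals of length $2^j$, and
neither contains $y_u$. The interval $I(u,v)$ depends only on which of them
contains $y_v$. So at most $2M_k(u)$ choices are relevant to $u$, and $u$ is
kept with probability at least $4^{-M_k(u)}$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{lower})]
Let $J=\lceil7\sqrt\ell\,\rceil$. Choose integers $0\le k<J$ and
$0\le c<2^Jn$ uniformly, and let $L$ be the line $x+2^ky=c$. For each $k$,
these lines partition $\Gamma_n$. Also $\sum_kM_k(u)\le M(u)$. By
Lemma~\ref{thin}, Jensen's inequality and Lemma~\ref{marked}, the expected
size of a longest chain is at least
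\[
  \frac1{J2^Jn}\sum_{k<J}\sum_u4^{-M_k(u)}
  \ \ge\ n\,2^{-J}\,4^{-24\ell/J}\ \ge\ n\,2^{-15\sqrt\ell}.\qedhere
\]
\end{proof}

\section{Bounding slowdown from above}

We prove the upper bound with a parameter $D$ that controls the depth of the
extension.

\begin{theorem}\label{upper}
For $1\le D\le n$ there is an SP extension $H$ of $\Gamma_n$ with
\[
  \depth(H)\le4Dn\qquad\text{and}\qquad
  \sigma(\Gamma_n,H)\le68\,n\,2^{-\sqrt{\log D}/12}.
\]
\end{theorem}

The extension nests the wavefront schedule of Lamport \cite{La74}.

\begin{definition}
Let $(X_0,Y_0)=(1,1),\ (X_1,Y_1),\dots,(X_h,Y_h)=(n,n)$ be pairs of positive
integers, where $X_i$ divides $X_{i+1}$ and $Y_i$ divides $Y_{i+1}$. An
\emph{$i$-tile} consists of the points of $\Gamma_n$ in
$[aX_i,(a+1)X_i)\times[bY_i,(b+1)Y_i)$, for integers $a,b$, and has
\emph{rank} $a+b$. The \emph{nested wavefront} with these shapes builds each
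$(i+1)$-tile from its $i$-tiles by composing tiles of equal rank in parallel,
and the ranks in series in increasing order.
\end{definition}

This is an SP extension of $\Gamma_n$. Indeed, if $u<v$ lie in different
$i$-tiles, then the tile of $u$ has the smaller rank.

For a nonempty antichain $A$ of $\Gamma_n$, let $p(A)$ and $q(A)$ be the
numbers of columns and rows of its bounding rectangle. Define
\[
  \mu(A)=\sqrt{p(A)q(A)},\qquad W_i(A)=\sum_R\mu(A\cap R),
\]
where $R$ ranges over the $i$-tiles that meet $A$. Sums of this kind are
familiar from the study of longest monotone subsequences \cite{DZ95}.

When $A$ is listed from left to right, each $A\cap R$ is a consecutive run.
The bounding rectangles of disjoint runs share no row or column. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{mono}
  |A|=W_0(A)\le W_1(A)\le\dots\le W_h(A)=\mu(A)\le n.
\end{equation}
The next lemma shows that a serialised set loses a constant factor to any
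wavefront whose tiles have roughly the shape of its bounding rectangle.

\begin{lemma}\label{gain}
Suppose that $X_{i+1}\ge32X_i$ and $Y_{i+1}\ge32Y_i$. Let $A$ be serialised
by the nested wavefront, and put $P=p(A)/X_i$ and $Q=q(A)/Y_i$. If
$P,Q\ge64$ and $1/2\le P/Q\le2$, then $W_i(A)\le\frac78\mu(A)$.
\end{lemma}

\begin{proof}
We first show that a nonempty serialised set $A$ inside a single
$(i+1)$-tile satisfies
\begin{equation}\label{block}
  W_i(A)\le\sqrt{X_iY_i/8}\;(P+Q+3),
\end{equation}
with no assumption on $P$ and $Q$. Let $A$ meet the $i$-tiles
$R_1,\dots,R_k$, from left to right. Put $P_j=p(A\cap R_j)/X_i$ and
$Q_j=q(A\cap R_j)/Y_i$. As $P_j,Q_j\le1$,
\[
  \sqrt{P_jQ_j}\le\sqrt{\min\{P_j,Q_j\}}\le
  \frac{1+2\min\{P_j,Q_j\}}{\sqrt8}.
\]
It is therefore enough to prove that $k+2\sum_j\min\{P_j,Q_j\}\le P+Q+3$.

The $k$ tiles have distinct ranks, so some $R_e$ and $R_f$ with $e\le f$ have
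ranks differing by at least $k-1$. Let $A'$ be the part of $A$ in
$R_e,\dots,R_f$, and put $P'=p(A')/X_i$ and $Q'=q(A')/Y_i$. If $R_f$ lies $a$
tiles to the right of $R_e$ and $b$ tiles below it, then $|a-b|\ge k-1$,
$|P'-a|\le1$ and $|Q'-b|\le1$. Hence
\[
  2\sum_{j=e}^f\min\{P_j,Q_j\}\le2\min\{P',Q'\}
  =P'+Q'-|P'-Q'|\le P'+Q'-k+3.
\]
For every other $j$ use $2\min\{P_j,Q_j\}\le P_j+Q_j$. These terms sum to at
most $P+Q-P'-Q'$, which proves \eqref{block}.

Now let $A$ be as in the statement. It spans at most $P/32+2$ columns and
$Q/32+2$ rows of $(i+1)$-tiles. Being an antichain, it meets at most
$(P+Q)/32+3$ of these tiles. Sum \eqref{block} over them, and use
$P+Q\ge128$ and $P+Q\le(3/\sqrt2)\sqrt{PQ}$:
\[
  W_i(A)\le\sqrt{X_iY_i/8}\,\Bigl(\tfrac{35}{32}(P+Q)+9\Bigr)
  \le\tfrac{149}{128}\cdot\tfrac34\,\mu(A)\le\tfrac78\,\mu(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{upper})]
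Let $r=\lfloor\sqrt{\log D}/12\rfloor$. If $r=0$, the LC extension suffices,
as it has depth $2n-1$ and slowdown at most $n$. Assume that $r\ge1$.

A \emph{sweep} leads from the shape $(s,s)$ to the shape $(S,S)$, where
$S=2^{16r+6}s$, through the intermediate shapes
\[
  \bigl(128^js,\ 32^j4^rs\bigr),\qquad j=0,1,\dots,2r.
\]
Their aspect ratios are $4^{-r},4^{1-r},\dots,4^r$, and their sides are at
most $2^{14r}s=4^{-r}S/64$. Each is followed by a shape at least $32$ times
as large in both directions.

Starting from $(1,1)$, perform $6r$ sweeps. This reaches $(N,N)$, where
$N=2^{6r(16r+6)}\le2^{132r^2}\le D$. Finish with the shape $(n',n')$, where
$n'\le2n$ is the least multiple of $N$ with $n'\ge n$. Let $H$ be the
restriction of this nested wavefront to $\Gamma_n$. A chain meets at most
$2n'/N$ tiles of side $N$, so $\depth(H)\le2n'N\le4Dn$.

Let $A$ be a nonempty serialised set. Write $w_k$ for $W_i(A)$ at the shape
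that ends the $k$th sweep, and $w_0=|A|$. Suppose that this sweep ends at
$(S,S)$. The tiles of side $S$ cut $A$ into at most $2n'/S$ nonempty pieces
$B$, and $w_k=\sum_B\mu(B)$. We bound the contribution of each piece to
$w_{k-1}$.

If $p(B)$ or $q(B)$ is less than $4^{-r}S$, the contribution is at most
$\mu(B)\le2^{-r}S$, by \eqref{mono}. Otherwise
$4^{-r}\le p(B)/q(B)\le4^r$. Some intermediate shape $(X_i,Y_i)$ of the sweep
then has aspect ratio within a factor of two of $p(B)/q(B)$, and
$p(B)/X_i$ and $q(B)/Y_i$ are both at least $64$. By \eqref{mono} and
Lemma~\ref{gain}, the contribution is at most $W_i(B)\le\frac78\mu(B)$.
Summing over the pieces gives
\[
  w_{k-1}\le\tfrac78\,w_k+2^{1-r}n'.
\]
Since $w_{6r}\le n'$ and $(7/8)^6<1/2$, we obtain
\[
  |A|\le(7/8)^{6r}n'+16\cdot2^{-r}n'\le34\cdot2^{-r}n
  \le68\,n\,2^{-\sqrt{\log D}/12}.
\]
Proposition~\ref{serial} completes the proof.
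\end{proof}

\begin{proof}[Proof (of Theorem~\ref{main})]
The upper bound follows from Proposition~\ref{grid} and Theorem~\ref{upper}
with $D=n=\Delta m$.

For the lower bound, take a copy of $\Gamma_n$ in $G=ns(d,w,\Delta)$ with
$n=\lceil m/\Delta\rceil$. Let $H$ be a random SP extension of $G$, possibly
constant. By Theorem~\ref{lower} and averaging, there is a fixed antichain
$L$ whose longest chain in $H$ has expected size at least
$n\,2^{-15\sqrt{\lceil\log n\rceil}}$. Give duration $1$ to the members of
$L$ and $1/d$ to all other activities. Then $T(G,t)\le2$, so the expected
slowdown is at least half of this quantity.
\end{proof}

\section{Bounding the gain over LC}

Unlike the LC extension, the extensions just constructed are slow on uniform
workloads. Some such cost is unavoidable.

\begin{theorem}\label{trade}
Every SP extension $H$ of $\Gamma_n$ satisfies
$\sigma(\Gamma_n,H)\cdot\depth(H)\ge n^2/260$. Consequently, for odd
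$\Delta\ge3$, an SP extension of $ns(d,w,\Delta)$ of depth at most $Dd$ has
worst-case slowdown at least $\min\{d,w\}/(1040\,\Delta D)$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the level function of $H$, let $h=\depth(H)\ge n$, and put
$K=\lceil128h/n\rceil$. Give the vertical edge from $(x,y)$ to $(x,y+1)$ the
positive weight $\lambda(x,y+1)-\lambda(x,y)$. The total weight is at most
$nh$.

A \emph{conflict} is a rectangle with opposite corners $u=(x,y)$ and
$v=(x+Kb,\,y-b)$, where $b\ge1$ and $u\parallel v$. For $x\le z\le x+Kb$,
apply Lemma~\ref{path} to the sequence $u,(z,y),(z,y-b),v$. Either $(z,y-b)$
precedes $u$ in $H$, or $(z,y)$ follows $v$. Since $\lambda$ increases by at
least one at each step along a row, in both cases
\[
  \lambda(z,y)-\lambda(z,y-b)\ge1+\min\{z-x,\ x+Kb-z\}.
\]
So the vertical edges of the conflict have total weight at least $K^2b^2/4$.

We now use the standard Vitali argument. Select pairwise disjoint conflicts
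greedily, in order of decreasing $b$. Every conflict lies in the concentric
threefold enlargement of a selected one. An enlargement contains at most
$(3Kb+1)(3b+1)\le16Kb^2$ points. Conflicts therefore cover at most
$64nh/K\le n^2/2$ points. At most $(K+1)n\le130h$ lines $x+Ky=c$ contain
points of $\Gamma_n$, so one of them has at least $n^2/(260h)$ uncovered
points. These points form a serialised set.

For the second statement, let $n=\lceil\min\{d,w\}/\Delta\rceil$.
Proposition~\ref{grid} gives at least $d/(4n)$ successive copies of
$\Gamma_n$. The extension has depth at most $4Dn$ on one of them, and the
first statement applies there.
\end{proof}

We turn to workloads whose durations differ by a factor of at most $\rho$.
Here the LC extension has slowdown at most $\rho$ \cite[Theorem~1]{SG09}. On
large NS networks, no SP extension improves on this by a fixed amount.

\begin{theorem}\label{ratio}
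Fix an odd $\Delta\ge3$, $\rho\ge1$ and $\delta>0$. If $\min\{d,w\}$ is large
enough, then every SP extension of $ns(d,w,\Delta)$ has slowdown at least
$\rho-\delta$ on some workload with durations in $\{1,\rho\}$.
\end{theorem}

The proof needs one lemma. It uses the theorem that a real function on an
open square, if nondecreasing in each variable, is (Fr\'echet) differentiable
almost everywhere \cite{CC87}.

\begin{lemma}\label{spread}
Fix $D\ge1$ and $0<\epsilon<1$. For all large $n$, every SP extension of
$\Gamma_n$ of depth at most $Dn$ has a chain $C$ such that
$|C|\ge(2-\epsilon)n$ and every chain of $\Gamma_n$ contains at most
$\epsilon n$ members of $C$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $H_n$ for infinitely many $n$, with
level functions $\lambda_n$. On $(0,1)^2$ define
$f_n(z)=\lambda_n(\lfloor nz\rfloor)/n$. These functions are nondecreasing in
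each variable and take values in $[0,D]$. Pass to a subsequence that
converges at every rational point, and let $f=\limsup f_n$. Then
$f(z+(a,b))\ge f(z)+a+b$ for $a,b\ge0$. So $f$ is differentiable almost
everywhere, with both partial derivatives at least $1$. Put
$\eta=\epsilon/8$.

\medskip
\noindent\emph{Claim.} Let $f$ be differentiable at $z$. If $s>0$ is small
enough, then for all large $n$ in the subsequence, the square $n(z+[0,s]^2)$
contains a chain of $H_n$ of size at least $2(1-2\eta)sn$ that meets each
chain of $\Gamma_n$ in at most $3\eta sn$ points.
\medskip

Let $(U,V)$ be the gradient at $z$, and put $g(x,y)=(Ux+Vy)/(U+V)$. Choose an
integer $M\ge1/\eta$, then $\kappa>0$ with $\kappa M(U+V)<\eta/4$, and then
an integer $N>1/\kappa$. Cut the segment from $(\eta/4,\eta/4)$ to
$(1-\eta/4,1-\eta/4)$ into $MN$ equal closed pieces, forming $N$ groups of
$M$ consecutive pieces. Shrink each piece about its centre by the factor
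$1-\eta/2$. Translate the $j$th piece of each group by $j\kappa(V,-U)$, for
$1\le j\le M$.

The pieces now lie in the open unit square, and their widths sum to at least
$1-\eta$. Points of different pieces in one group differ in both coordinates,
with opposite signs, because $1/N<\kappa$. The translations preserve $g$, so
$g$ maps the pieces to disjoint closed intervals. Choose $\gamma>0$ so that
these intervals are more than $3\gamma$ apart and the pieces are more than
$2\gamma$ from the boundary of the square.

For a lattice point $u$ write $\xi(u)=(u/n-z)/s$. If $s$ is small and $n$ is
then large,
\begin{equation}\label{affine}
  \Bigl|\frac{\lambda_n(u)/n-f(z)}{(U+V)s}-g(\xi(u))\Bigr|<\frac\gamma3
  \qquad\text{whenever }\xi(u)\in[0,1]^2.
\end{equation}
Indeed, $f(z+s\xi)=f(z)+(U+V)s\,g(\xi)+o(s)$ uniformly for $\xi\in[-1,2]^2$.
For fixed $s$, the functions $f_n$ converge to $f$ on any finite rational
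mesh in $z+s[-1,2]^2$. By monotonicity, each $f_n(u/n)$ lies between the
values at two nearby mesh points, and a fine enough mesh gives
\eqref{affine}.

Map the pieces into the grid by $\xi^{-1}$, and follow each one to within
distance $O(1)$ by an increasing lattice path. A piece of width $a$ yields a
path of $2asn+O(1)$ points. Take $u$ and $v$ on different paths, with
$g(\xi(u))<g(\xi(v))$. Put $c=\lfloor\gamma sn\rfloor$, $u'=u+(c,c)$ and
$v'=v-(c,c)$. Join $u'$ to $v'$ by unit lattice steps that stay within $O(1)$
of the straight segment. Along this route $g\circ\xi$ lies between
$g(\xi(u))+\gamma-o(1)$ and $g(\xi(v))-\gamma+o(1)$. By \eqref{affine}, all
levels on the route lie strictly between $\lambda_n(u)$ and $\lambda_n(v)$.
Hence no term of $u,u',\dots,v',v$ precedes both $u$ and $v$ or follows both,
and Lemma~\ref{path} shows that $u$ and $v$ are comparable in $H_n$.

The union of the paths is thus a chain of $H_n$, of size at least
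$2(1-\eta)sn-O(1)$. For large $n$, a chain of $\Gamma_n$ meets at most one
path in each group. It therefore contains at most $2sn/M+O(1)$ points of the
union. This proves the claim.

By Fubini's theorem, some line of slope $1$ meets $(0,1)^2$ in a segment of
width greater than $1-\eta$, at almost every point of which $f$ is
differentiable. The Vitali covering theorem gives finitely many squares
$z+[0,s]^2$ as in the claim, whose diagonals are disjoint parts of this
segment and whose sides sum to between $1-2\eta$ and $1$. Each square wholly
precedes the next. For large $n$, the union of their chains is a chain of
$H_n$ of size at least $2(1-2\eta)^2n\ge(2-\epsilon)n$. It meets each chain
of $\Gamma_n$ in at most $3\eta n\le\epsilon n$ points, contrary to the
choice of $H_n$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{ratio})]
Choose $0<\epsilon<1$ with $\rho(2-\epsilon)/(2+\rho\epsilon)>\rho-\delta$.
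Fix an $n$ for which Lemma~\ref{spread} holds with $D=2\rho$. When
$\min\{d,w\}$ is large, $G=ns(d,w,\Delta)$ contains
$k=\lfloor d/(2n-1)\rfloor$ successive copies of $\Gamma_n$. Let $H$ be an SP
extension of $G$.

In each copy on which $H$ has depth at most $2\rho n$, give duration $\rho$
to the members of the chain $C$ from Lemma~\ref{spread}. Give every other
activity of $G$ duration $1$. Every copy now contains a chain of $H$ of
duration at least $\rho(2-\epsilon)n$. These chains follow one another, so
$T(H,t)\ge k\rho(2-\epsilon)n$. On the other hand,
\[
  T(G,t)\le d+k\rho\epsilon n\le2n(k+1)+k\rho\epsilon n.
\]
The ratio exceeds $\rho-\delta$ once $k$ is large.
\end{proof}

\section{New conjecture}

Let $\sigma_D(n)$ be the least worst-case slowdown of an SP extension of
$\Gamma_n$ with depth at most $4Dn$. We expect Theorem~\ref{upper} to
describe the whole trade-off between uniform and worst-case performance.

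\begin{conjecture}
There is a constant $C$ such that $\sigma_D(n)\ge n\,2^{-C\sqrt{\log D}}$ for
all $2\le D\le n$.
\end{conjecture}

Both ends of the range are settled above. Theorem~\ref{trade} gives such a
bound when $D$ is bounded, and Theorem~\ref{lower} gives one when $D$ is at
least a fixed positive power of $n$. We have not proved the intermediate
cases.

\section{Conclusions and further work}

Whether barriers are the right way to write a one-dimensional stencil in an
SP language depends on what is known about the workload. With no restriction
on durations, nested wavefronts do better by a factor
$2^{\Theta(\sqrt{\log m})}$, and this is best possible up to the constant in
the exponent. For odd degree, an unbounded gain requires unbounded slowdown
on uniform workloads, and the gain disappears on large networks if the ratio
of durations is fixed.

We have not optimised the constants, and our upper bound improves on barriers
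only for extremely large networks. The practical content therefore lies in
the lower bounds. No choice of tiling, recursion or randomisation brings the
worst-case slowdown below $m^{1-o(1)}$. This strengthens the case made in
\cite{SG09} for constructs that express neighbour synchronisation directly.

Two further problems remain. The first is to decide whether
$\log(n/\sigma(\Gamma_n))/\sqrt{\log n}$ converges, and to find its limit.
The second concerns nearest-neighbour stencils in two or more space
dimensions. These contain one-dimensional stencils as induced subnetworks, so
our lower bound applies to them, but our upper bound uses the fact that an
antichain of $\Gamma_n$ lies along a monotone curve. We do not know whether
barriers can be beaten by an unbounded factor in that setting.

\end{document}
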